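# Random Demand Fluctuations and the Approximability of Competitive Location in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the bilevel model of competitive location and capacity choice in which the Leader acts before demand is known and the Follower then maximizes its own profit exactly. Sites and demand have bounded density in a $d$-dimensional cube of side $N$, and consumers choose mainly among nearby sites. In each scenario the consumers' volumes fluctuate independently and uniformly with a fixed, arbitrarily small amplitude. The Leader maximizes its expected profit in the worst scenario. For $d=2$ and fixed $\varepsilon>0$ we compute in polynomial time a decision of the Leader and an upper bound that differ by at most $\varepsilon N^2$, for two classes of instances. In the first, there are no capacities, the Leader serves each consumer from the facility he prefers, and the Follower's income from a consumer is bounded below and independent of the site. The second admits capacities and a free choice of suppliers, provided that every set of nearby sites is the choice set of a consumer of some small fixed size. For the first class, approximating the optimum with error below $N^d/6$ is $\Sigma_2^p$-hard in the plane without fluctuations, and also in three dimensions with them.

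Keywords: *competitive facility location, bilevel programming, upper bound, approximation scheme, Imry–Ma phenomenon*

## INTRODUCTION

We consider a sequential location game [7] in the form proposed by Beresnev and Melnikov [3]. The Leader opens facilities and fixes their capacities. One of several demand scenarios is then revealed, and the Follower opens the facilities that maximize its own profit. A party may serve a consumer only from facilities that he prefers to all those of its rival. Both parties pay for their facilities, so the game is not zero-sum.

Exact methods for this model rely on single-level estimating problems. In [3] these are built from local arguments about the Follower, involving one or two consumers. The exponential family of inequalities in [4] leads to an exact cut generation method. Neither construction guarantees the accuracy of a bound of polynomial size. The problem is $\Sigma_2^p$-hard [13], as is its zero-sum relative in the plane [5]. The underlying question is when local reasoning can predict the Follower well enough to solve the Leader's problem.

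An approximate solution of the Follower's problem is not sufficient for this. Two responses may be almost equally profitable for the Follower while one leaves the market to the Leader and the other takes it away. The choice between them may depend on a small, distant part of the instance.

We show that uncertainty of demand can remove this obstacle, and that whether it does so depends on the dimension. Suppose that sites and demand have bounded density, consumers choose mainly among nearby sites, and their volumes fluctuate independently after the Leader has moved. In the plane we obtain a polynomial-time algorithm with an arbitrarily small error per unit area, together with a certifying upper bound (Theorem 1). The Follower remains exactly optimal, and the number of scenarios is unrestricted. The theorem covers *simple* instances, which have no capacities and restricted incomes. It also covers the full model of [3] when the consumers' choice sets are sufficiently *diverse*. Both notions are defined in Section 1. For simple instances, a constant error per unit volume is $\Sigma_2^p$-hard to achieve if we remove the fluctuations or pass to three dimensions (Theorem 2).

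The mechanism comes from statistical physics. In a cube of side $\ell$, the fluctuations have total effect of order $\ell^{d/2}$, while the outside world has effect of order $\ell^{d-1}$. Imry and Ma [10] predicted from this comparison that weak random fields destroy phase coexistence for $d\le2$, and Aizenman and Wehr [1] proved it. Imbrie [9] proved that order survives for $d=3$. Our Lemmas 3 and 4 follow the multiscale argument of Dario, Harel, and Peled [6], who treat Gaussian fields and averages with deterministic weights. We adapt it to bounded fluctuations and to weights that depend on them, as the Leader's linear program requires. Partitioning into squares is a classical device [8]. Random perturbation of the lower level has been used to obtain differentiability in continuous bilevel problems [11]; see [2] for a survey of bilevel problems under uncertainty. We know of no earlier use of the Imry–Ma phenomenon in bilevel optimization.

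Section 1 describes the model. Section 2 proves that the Leader's income can be computed from local responses of the Follower. Section 3 constructs the estimating problem and the algorithm. Section 4 contains the hardness results.

## 1. MATHEMATICAL MODEL

We use the following notation.

Sets:

$I$ is the set of sites, which are points of $[0,N)^d$, possibly coinciding; $N$ is an integer and distances are taken in the maximum norm;

$S$ is the set of scenarios, and $J_s$ is the set of consumers in scenario $s$;

$A_j\subseteq I$ is the nonempty set of sites acceptable to consumer $j$, linearly ordered by his preference $\succ_j$.

Parameters, all nonnegative and rational:

$f_i$ and $g_i$ are the opening costs of the Leader and the Follower at site $i$, and $c_i$ is the Leader's cost per unit of capacity;

$p_{ij}$ and $q_{ij}$ are the incomes of the Leader and the Follower per unit of volume supplied from $i\in A_j$ to $j$, and $a_{ij}$ is the capacity that the Leader uses for this unit;

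$\delta\le1/2$ is the amplitude of the fluctuations.

Variables:

$X\subseteq I$ and $Z\subseteq I\setminus X$ are the sites opened by the Leader and the Follower;

$v_i\ge0$ is the capacity at $i\in X$, and $x_{ij}\ge0$ is the volume that the Leader supplies from $i$ to $j$.

The volumes $w_j$ of the consumers are independent and uniformly distributed on $[1-\delta,1+\delta]$. After the Leader chooses $(X,v)$, the scenario $s$ and the vector $w$ are revealed. Let $\varphi_j(Z)$ be the largest $q_{ij}$ over the sites $i\in Z\cap A_j$ that $j$ prefers to all sites of $X\cap A_j$, or zero if there is no such site. The Follower chooses a maximizer $\widetilde Z$ of

$$F(Z,w)=\sum_{j\in J_s}w_j\varphi_j(Z)-\sum_{i\in Z}g_i. \tag{1}$$

The Leader's income is

$$R(Z,w)=\max\Big\{\sum_{j\in J_s}\sum_i p_{ij}x_{ij}\ \Big|\ \sum_i x_{ij}\le w_j,\ \ \sum_{j\in J_s}a_{ij}x_{ij}\le v_i\Big\}, \tag{2}$$

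where $x_{ij}$ may be positive only if $i\in X\cap A_j$ and $j$ prefers $i$ to all sites of $Z\cap A_j$. The Leader maximizes

$$\Phi(X,v)=-\sum_{i\in X}(f_i+c_iv_i)+\min_{s\in S}\mathbf E\,R(\widetilde Z,w). \tag{3}$$

For $\delta=0$ and optimistic tie-breaking, this is the problem of [3], with unacceptable sites ranked last and bringing no income. All our results hold for every tie-breaking rule.

As in [3], a *partial solution* $y$ declares some sites open and some closed for the Leader. Let $\Phi^*(y)$ be the maximum of (3) over the decisions that agree with $y$, and let $\Phi^*$ be the unrestricted maximum.

The *size* of consumer $j$ is $b_j=\max_{i\in A_j}\max\{p_{ij},q_{ij},a_{ij}\}$. For a positive integer $K$, an instance is *$K$-regular* if the following hold: every unit cell of the integer grid contains at most $K$ sites; $c_i\le K$ for all $i$; at most $K$ consumers of a scenario share an acceptable set; and

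$$\sum_{j\in J_s:\ i\in A_j}b_j(1+\operatorname{diam}A_j)^2\le K,\qquad i\in I,\ s\in S. \tag{4}$$

The opening costs and the preference orders are unrestricted.

Let $\theta>0$. Call $j$ a *$\theta$-consumer* if $q_{ij}$ has a common value $q_j\ge\theta$ for all $i\in A_j$. We consider two classes of instances.

An instance is *$\theta$-simple* if all consumers are $\theta$-consumers, all $a_{ij}$ vanish, and $i\succ_jk$ implies $p_{ij}\ge p_{kj}$. This is the basic uncapacitated model, in which the Leader serves each consumer from the facility he prefers.

An instance is *$(r,\theta)$-diverse* if, in every scenario, each nonempty set of sites of diameter at most $r$ is the acceptable set of some $\theta$-consumer. Nothing further is required of the other consumers, the incomes, or the capacities. Diversity says that every local taste is present in some small amount. Since $\theta$ may be arbitrarily small, it is compatible with (4) for every $r$. It is an assumption about the market and cannot be imposed by preprocessing, because adding small consumers may change the Follower's response.

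## 2. LOCALIZATION OF THE FOLLOWER'S RESPONSE

Let $d=2$ and $\delta>0$. Fix a positive integer $r$ and a $K$-regular instance that is $\theta$-simple or $(r,\theta)$-diverse. Fix also $(X,v)$ and $s$. Put

$$\eta=1/r,\qquad \kappa=16K^2.$$

A *constant* is a positive number that depends only on $K,\delta,\theta,r$. The letter $C$ denotes various constants.

A *grid square* is a half-open cell of the grid $\ell\mathbb Z^2$, where $\ell$ is a multiple of $r$. Grid squares of side $r$ are called *blocks*. For a grid square $Q$, let $J(Q)$ consist of the consumers $j\in J_s$ with $A_j\subseteq Q$. Let $\partial Q$ consist of those whose acceptable set meets both $Q$ and its complement. Define $F_Q$ and $R_Q$ by (1) and (2), retaining only the sites in $Q$ and the consumers in $J(Q)$. If $Q$ has side $\ell$, put

$$\mathcal N_Q(w)=\big\{Z\subseteq I\setminus X\mid F_Q(Z,w)\ge\max_{Z'}F_Q(Z',w)-\kappa\ell\big\}.$$

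**Lemma 1.** *Let $Q$ be a grid square of side $\ell$. Then $0\le R_Q\le\kappa\ell^2$ and $\sum_{j\in\partial Q}2b_j\le\kappa\ell$. Every maximizer of $F$, and every maximizer of $F_{Q^*}$ for a grid square $Q^*\supseteq Q$, belongs to $\mathcal N_Q(w)$.*

*Proof.* The square contains at most $K\ell^2$ sites, and $w_j\le2$. Thus (4) gives the first bound.

For each $t=0,1,\dots$, at most $4K\ell$ sites of $Q$ lie in unit cells at distance $t$ from the complement of $Q$. A consumer of $\partial Q$ who accepts such a site has $\operatorname{diam}A_j\ge t$. Hence

$$\sum_{j\in\partial Q}b_j\le4K^2\ell\sum_{t\ge0}(1+t)^{-2}\le8K^2\ell .$$

Finally, in a maximizer $Z$, replace $Z\cap Q$ by a subset of $Q$ maximizing $F_Q$. Apart from $F_Q$, only the terms of consumers in $\partial Q$ change, and together they decrease by at most $\kappa\ell$. As the replacement cannot improve $Z$, it increases $F_Q$ by at most $\kappa\ell$. □

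The next lemma expresses the Leader's income through the very functions $\varphi_j$ that the fluctuations multiply in (1).

**Lemma 2.** *For every block $B$ and all $Z\subseteq I\setminus X$,*

$$R_B(Z,w)=\psi_0(w)+\sum_{j\in J(B)}\psi_j(w)\varphi_j(Z), \tag{5}$$

*where the functions $\psi_j$ depend only on $(w_k)_{k\in J(B)}$. Their absolute values and Lipschitz constants are bounded by a constant.*

*Proof.* In a simple instance, let $p_j$ be the income at the site of $X\cap A_j$ that $j$ prefers, with $p_j=0$ if this set is empty. Then

$$R_B(Z,w)=\sum_{j\in J(B)}w_jp_j\big(1-\varphi_j(Z)/q_j\big),$$

which has the required form.

In a diverse instance, let $U$ be the set of sites of $B$ outside $X$. The income $R_B$ depends on $Z$ only through $Z\cap U$. Möbius inversion gives

$$R_B(Z,w)=\sum_{A\subseteq U}\rho_A(w)\,\mathbf 1[A\cap Z=\varnothing],\qquad \rho_A(w)=\sum_{T\subseteq A}(-1)^{|A\setminus T|}R_B(U\setminus T,w).$$

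Each nonempty $A\subseteq U$ is the acceptable set of a $\theta$-consumer $j$. Since $A\cap X=\varnothing$, we have $\mathbf 1[A\cap Z=\varnothing]=1-\varphi_j(Z)/q_j$. This proves (5).

The bounds follow from $|U|\le Kr^2$, from $R_B\le\kappa r^2$, and from the fact that changing $w_j$ by $\Delta$ changes $R_B$ by at most $b_j|\Delta|$. □

For a block $B$, the number $k=|J(B)|$ is at most $K2^{Kr^2}$. Blocks with $k=0$ play no role. On the cube $\Omega_B=[1-\delta,1+\delta]^{J(B)}$ define the cutoff

$$\chi_B(w)=\min\{1,\ k\operatorname{dist}(w,\partial\Omega_B)/(\eta\delta)\}.$$

It vanishes on the boundary of the cube, and $\mathbf E(1-\chi_B)\le\eta$. For $j\in J(B)$ put $u_j=\chi_B\psi_j$. For a union $D$ of blocks put

$$H_D(Z,w)=\sum_{B\subseteq D}\ \sum_{j\in J(B)}u_j(w)\varphi_j(Z).$$

By (5),

$$H_D(Z,w)-H_D(Z',w)=\sum_{B\subseteq D}\chi_B(w)\big(R_B(Z,w)-R_B(Z',w)\big). \tag{6}$$

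In particular, this difference is at most $\kappa$ times the area of $D$ in absolute value.

A grid square $Q$ of side $\ell$ is *settled* at $w$ if

$$H_Q(Z,w)-H_Q(Z',w)\le4\eta\ell^2\qquad\text{for all }Z,Z'\in\mathcal N_Q(w).$$

This event depends only on the volumes of the consumers in $J(Q)$.

**Lemma 3.** *There are constants $\ell_0$ and $\pi$ with the following property. Let $Q'\subset Q$ be grid squares of sides $\ell'$ and $\ell$, where $\ell\ge\ell_0$ and $\kappa\ell'^2\le\eta\ell^2$. Conditionally on any values of $w_j$, $j\in J(Q')$, the square $Q$ is settled with probability at least $\pi$.*

*Proof.* Let $D=Q\setminus Q'$. Fix all volumes except those of the consumers in $J(B)$, $B\subseteq D$. The remaining volumes have the uniform law $\mathbf P$ on $\Omega=\prod_{B\subseteq D}\Omega_B$. It suffices to bound $\mathbf P(E)$ from below, where $E\subseteq\Omega$ is the event that $Q$ is settled. Put

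$$T_t(w)=w+tu(w),\qquad \tau=\frac{2\kappa}{\eta\ell},\qquad n_0=\kappa r,$$

where $T_t$ acts on the coordinates of $\Omega$. We use only $0\le t\le2n_0\tau$, so that $t\le C/\ell$.

On each block, the field $u$ extended by zero outside $\Omega_B$ is Lipschitz with a bounded constant. For large $\ell$, the contraction principle shows that $T_t$ is a bi-Lipschitz bijection of $\mathbb R^{J(B)}$. It fixes the points outside $\Omega_B$ and hence maps $\Omega_B$ onto itself. Its Jacobian $\Delta_B$ exists almost everywhere and satisfies $\mathbf E\Delta_B=1$ and $|\Delta_B-1|\le Ct\le1/2$. Therefore

$$\mathbf E\Delta_B^{-1}=1+\mathbf E\big[(\Delta_B-1)^2/\Delta_B\big]\le1+Ct^2.$$

Let $\Delta=\prod_B\Delta_B$. There are at most $\ell^2$ blocks, so

$$\mathbf E\Delta^{-1}\le\exp(Ct^2\ell^2)\le C_1$$

for a constant $C_1$. This is the step that requires dimension two. The Cauchy–Schwarz inequality and a change of variables give

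$$\mathbf P(T_t^{-1}E)^2\le\mathbf E\big[\Delta\mathbf 1_{T_t^{-1}E}\big]\,\mathbf E\Delta^{-1}\le C_1\mathbf P(E). \tag{7}$$

Now fix $w\in\Omega$ and note that

$$F_Q(Z,T_tw)=F_Q(Z,w)+tH_D(Z,w).$$

Let $Z_t$ maximize this expression, and put $h(t)=H_D(Z_t,w)$. If $Z\in\mathcal N_Q(T_tw)$, then

$$F_Q(Z,T_tw)\ge F_Q(Z_{t\pm\tau},T_tw)-\kappa\ell,\qquad F_Q(Z_{t\pm\tau},T_{t\pm\tau}w)\ge F_Q(Z,T_{t\pm\tau}w).$$

Adding these inequalities and using $\kappa\ell/\tau=\eta\ell^2/2$, we obtain

$$h(t-\tau)-\eta\ell^2/2\le H_D(Z,w)\le h(t+\tau)+\eta\ell^2/2. \tag{8}$$

Consider $t_a=(2a-1)\tau$ for $a=1,\dots,n_0$. The differences $h(t_a+\tau)-h(t_a-\tau)$ sum to $h(2n_0\tau)-h(0)$, which is at most $\kappa\ell^2$ by (6). So one of them is at most $\eta\ell^2$. For this $a$, (8) shows that $H_D(\cdot,w)$ varies by at most $2\eta\ell^2$ on $\mathcal N_Q(T_{t_a}w)$.

Replacing $w$ by $T_{t_a}w$ changes each value of $H_D$ by at most $Ct_a\ell^2\le C\ell$. For large $\ell$ this is at most $\eta\ell^2/2$. The function $H_{Q'}$ varies by at most $\kappa\ell'^2\le\eta\ell^2$. Consequently $T_{t_a}w\in E$.

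Thus the $n_0$ sets $T_{t_a}^{-1}E$ cover $\Omega$, and one of them has probability at least $1/n_0$. By (7), we may take $\pi=1/(C_1n_0^2)$. □

We may assume that $\ell_0$ is a multiple of $r$. Choose integers $\mu$ and $n$ with $\mu^2\ge\kappa/\eta$ and $(1-\pi)^n\le\eta$, and put $L=\ell_0\mu^n$. For a grid square $Q$ of side $L$, let $Z_Q$ be the lexicographically first subset of $Q$ that maximizes $F_Q$. It depends only on the data and the Leader's decision inside $Q$.

**Lemma 4.** *For every grid square $Q$ of side $L$,*

$$\mathbf E\,\Big|\sum_{B\subseteq Q}\big(R_B(\widetilde Z,w)-R_B(Z_Q,w)\big)\Big|\le3\kappa\eta L^2.$$

*Proof.* A point of $Q$ lies in nested grid squares $Q_0\subset\dots\subset Q_n=Q$ of sides $\ell_0\mu^k$. Whether $Q_1,\dots,Q_{k-1}$ are settled is determined by the volumes in $J(Q_{k-1})$. By Lemma 3, the probability that none of $Q_1,\dots,Q_n$ is settled is at most $(1-\pi)^n\le\eta$.

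Take the maximal settled squares of sides $\ell_0\mu,\dots,\ell_0\mu^n$ in $Q$. They are disjoint and leave uncovered an expected area of at most $\eta L^2$. For each of them, say $Q'$, both $\widetilde Z$ and $Z_Q$ belong to $\mathcal N_{Q'}(w)$ by Lemma 1. Applying (6) on the uncovered blocks, we get

$$\mathbf E\,|H_Q(\widetilde Z,w)-H_Q(Z_Q,w)|\le(4+\kappa)\eta L^2.$$

Removing the cutoffs from (6) adds at most $\kappa\eta L^2$ in expectation. It remains to note that $4+2\kappa\le3\kappa$. □

**Corollary 1.** *With $Q$ ranging over the grid squares of side $L$,*

$$\mathbf E\,\Big|R(\widetilde Z,w)-\sum_QR_Q(Z_Q,w)\Big|\le16\kappa\eta N^2 .$$

Indeed, suppose first that $N\ge L$. Let $\Gamma$ be the sum of $2b_j$ over the consumers that belong to no $J(B)$. At most $4N^2/r^2$ blocks meet $[0,N)^2$, so $\Gamma\le4\kappa\eta N^2$ by Lemma 1. Different blocks use different facilities. Hence both

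$$R(\widetilde Z,w)-\sum_BR_B(\widetilde Z,w)\qquad\text{and}\qquad\sum_Q\Big(R_Q(Z_Q,w)-\sum_{B\subseteq Q}R_B(Z_Q,w)\Big)$$

lie in $[0,\Gamma]$. Now apply Lemma 4 to the at most $4N^2/L^2$ nonempty squares.

If $N<L$, one square contains the whole instance, and $Z_Q$ maximizes $F$. Responses with different vectors $(\varphi_j)$ are tied only on a hyperplane of volumes, so almost surely all maximizers have the same vector. This vector determines $R$ in a simple instance. In a diverse instance it determines $Z$, through the consumers with one acceptable site. The left-hand side is therefore zero.

## 3. UPPER BOUND

We keep the assumptions of Section 2 and fix a partial solution $y$. A *plan* for a nonempty grid square $Q$ of side $L$ is a choice of the Leader's sites in $Q$ that agrees with $y$, together with capacities from $\{0,\eta,2\eta,\dots,2K\}$. The number of plans for a square is bounded by a constant.

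For each plan $\omega$ and scenario $s$, we compute $\mathbf ER_Q(Z_Q,w)$ with error at most $\eta$ as follows. The number $k=|J(Q)|$ is at most $K2^{KL^2}$. Divide the cube of volumes into $\nu^k$ equal cells. The response $Z_Q$ is constant on every cell that meets none of the at most $4^{KL^2}$ hyperplanes $F_Q(Z,w)=F_Q(Z',w)$. A hyperplane meets at most a fraction $(k+1)/\nu$ of the cells, as one sees by counting along the coordinate with the largest absolute coefficient. Since $R_Q(Z,\cdot)$ is bounded and Lipschitz, averaging over the centres of the cells gives the required accuracy for a constant $\nu$. This takes a bounded number of enumerations and linear programs, each of bounded dimension.

Let $e^s_{Q\omega}$ be the computed average minus the cost of $\omega$. The *estimating problem* is

$$\max\ \rho, \tag{9}$$

$$\rho\le\sum_Q\sum_\omega e^s_{Q\omega}t_{Q\omega},\qquad s\in S, \tag{10}$$

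$$\sum_\omega t_{Q\omega}=1\ \text{ for each }Q,\qquad t_{Q\omega}\in\{0,1\}. \tag{11}$$

It has at most $CN^2$ variables and $N^2+|S|$ linear constraints. A choice $t$ of plans defines a decision $(X,v)$. Let $\rho(t)$ be the least right-hand side in (10). Corollary 1 holds for every decision and every scenario, so

$$|\Phi(X,v)-\rho(t)|\le17\kappa\eta N^2. \tag{12}$$

**Theorem 1.** *Fix $K$ and rational $\delta\in(0,1/2]$, $\theta>0$, and $\varepsilon>0$. Put $r=\lceil600K^2/\varepsilon\rceil$. There is a deterministic algorithm with the following property. Given a $K$-regular instance with $d=2$ that is $\theta$-simple or $(r,\theta)$-diverse, and a partial solution $y$, it finds a decision $(X,v)$ agreeing with $y$ and a number $U$ such that*

$$U-\varepsilon N^2\le\Phi(X,v)\le\Phi^*(y)\le U.$$

*Its running time is polynomial in $N$ and the length of the input, for any number of scenarios.*

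*Proof.* By (4), capacity above $2K$ is never used. Rounding the capacities up to multiples of $\eta$ costs at most $K^2\eta N^2$ and does not reduce the income. So (12) gives

$$\Phi^*(y)\le\rho^*+18\kappa\eta N^2,$$

where $\rho^*$ is the optimum of (9)–(11).

In each square, discard the plans whose cost exceeds that of the cheapest plan by more than $\kappa L^2$. The cheapest plan dominates them in all scenarios, so $\rho^*$ does not change. For each $Q$, the remaining coefficients lie in an interval of length $2\kappa L^2$.

Suppose that $|S|\exp(-\eta^2N^2/(2L^4))\le1/2$. Solve the linear relaxation of (9)–(11), and let $\bar\rho\ge\rho^*$ be its value. Choose a plan in each square independently, with the probabilities given by the fractional solution. There are at most $N^2$ squares. By Hoeffding's inequality, a given right-hand side of (10) falls below $\bar\rho-\kappa\eta N^2$ with probability at most $\exp(-\eta^2N^2/(2L^4))$. The method of conditional expectations, applied to the sum of the exponential moments [14], finds in polynomial time a choice $t$ with

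$$\rho(t)\ge\bar\rho-\kappa\eta N^2. \tag{13}$$

Otherwise $N^2\le C\ln(2|S|)$, and there are only $(2|S|)^{C}$ choices of plans. Enumerate them and put $\bar\rho=\rho^*$. An optimal choice satisfies (13).

In both cases put $U=\bar\rho+18\kappa\eta N^2$. Then $\Phi^*(y)\le U$. By (12) and (13), the decision defined by $t$ has

$$\Phi(X,v)\ge U-36\kappa\eta N^2\ge U-\varepsilon N^2.\qquad\square$$

When the optimal profit is at least a fixed multiple of the area $N^2$, Theorem 1 gives an arbitrarily small relative error.

## 4. HARD INSTANCES

We reduce from the following $\Sigma_2^p$-complete problem [15]. Given a 3-CNF formula $\Psi(\xi,\zeta)$, decide whether some $\xi$ makes $\Psi(\xi,\cdot)$ unsatisfiable. If so, we call the formula *positive*.

The instances below have one scenario, $c_i=a_{ij}=0$, and $q_{ij}=q_j\ge1$. Each site is reserved for one party by making the other party's opening cost exceed $\sum_j2b_j$. The Follower then never opens a site of the Leader. A decision that opens a site of the Follower has negative value, and we disregard such decisions. The Leader's own sites are free to open. In this section, "bounded" means bounded by an absolute constant.

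A *clause system* consists of Boolean variables placed at integer points of $[0,N)^d$ and clauses with penalties in $(0,4]$. Each point holds a bounded number of variables, and each variable occurs in a bounded number of clauses. Each clause has at most three literals, whose variables are at bounded distance from one another. An *equality* of two variables with penalty $\lambda$ is a pair of clauses of penalty $\lambda$; exactly one of them is violated when the variables differ.

Such a system is translated into a market as follows.

- For each variable $u$, create two Follower's sites $u^0,u^1$ of cost $G$, and a consumer who accepts just these sites and has $q_j=4G$.
- For each clause, create a nearby Follower's site whose cost is the penalty. Add a consumer with $q_j=10$ who accepts this site and the sites of the literals.

These consumers bring the Leader nothing. We later add a bounded number of *market consumers* per point, each of size 1 and accepting only sites at that point. Take a bounded $G$ that exceeds the largest possible total income from the clause and market consumers accepting any one site. The resulting instance is $K$-regular for an absolute constant $K$.

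An optimal response opens exactly one of $u^0,u^1$. If neither is open, opening one gains at least $2G-G$. If both are open, closing one saves more than it loses. The site of a clause is opened exactly when the clause is violated, since $10w_j\ge5$ exceeds the penalty. Thus the Follower chooses an assignment that maximizes its income from the market consumers minus the total penalty. The volumes of the other consumers do not affect this choice.

The Leader can *switch off* a clause if its consumer ranks an additional Leader's site first. Opening that site removes the clause from the Follower's problem.

**Lemma 5.** *Let $\Psi$ have at most $M$ variables and at most $M$ clauses. In a lattice cube of side $M$ and dimension $d\ge2$, one can construct in polynomial time a clause system with an output variable $o_e$ at each point $e$ and with the following property. The Leader's switches select an arbitrary value of $\xi$, and every assignment whose penalty exceeds the minimum by less than 1 has $o_e=\max_\zeta\Psi(\xi,\zeta)$ for all $e$.*

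*Proof.* In a two-dimensional face of the cube, use a row for each variable of $\Psi$ and a column for each clause. Copy the variables along the rows. Accumulate the disjunctions along the columns and their conjunction along the last row. Copy the result to all the outputs along a spanning tree of the cube.

Each step is a gate with at most two inputs at distance at most 1. Encode it by at most four clauses of penalty 2. Add a unit clause of penalty 1 requiring the result to be 1. For each component $\xi_k$, add the clause $(\neg\xi_k)$ of penalty 2 and the switchable clause $(\xi_k)$ of penalty 4. The *selected* value of $\xi_k$ is 0 if the latter clause is switched off, and 1 otherwise.

Measure penalties above those incurred by the selected values. An assignment that uses these values and respects all gates pays 0 if the result is 1, and pays 1 if the result is 0. Every other assignment pays at least 2. The claim follows. □

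In three dimensions we need a system that follows a weak common signal despite the fluctuations. We obtain it by placing a random-field Ising model on a fat-tree [12].

**Lemma 6.** *Let $d=3$ and $N=32^n$. At each lattice point $e$, let a variable $\sigma_e$ bring income $w_e$ if $\sigma_e=1$ and income $w'_e$ if $\sigma_e=0$, where these volumes are independent and uniform on $[1-\delta,1+\delta]$. One can construct, in time polynomial in $N$, a clause system on these and auxiliary variables with the following property. Let $W(\sigma)$ be the income minus the least penalty given $\sigma$. For each $o\in\{0,1\}$ there is an assignment $\sigma^o$, depending on the volumes, such that*

$$\mathbf E\big[\max W-W(\sigma^o)\big]\le N^{3/2},\qquad \mathbf E\,|\{e\mid\sigma^o_e\ne o\}|\le2^{-15}N^3.$$

*Proof.* The aligned cubes of side $32^k$, $0\le k\le n$, form a tree whose leaves are the lattice points. A node of level $k$ has $256^k$ Boolean *copies*, indexed by $(\alpha,\beta)\in\{0,\dots,16^k-1\}^2$. The only copy of the leaf $e$ is $\sigma_e$. For $k\ge1$, join copy $(\alpha,\beta)$ by a *wire* to copy $(\lfloor\alpha/16\rfloor,\lfloor\beta/16\rfloor)$ of each child. A wire is a chain of variables along a lattice path, linked by equalities of penalty 1. Its least penalty is 1 if its ends differ and 0 otherwise.

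We first route the wires. For $k\ge1$ put $t_k(\alpha)=2^k\alpha+2^{k-1}$. Place copy $(\alpha,\beta)$ at offset $(t_k(\alpha),t_k(\beta),0)$ from the lowest corner of its cube. Route the wires from level 1 along shortest paths; these have bounded length.

For $k\ge2$, consider the wire from copy $(\alpha,\beta)$ of level $k$, located at $(x_1,x_2,x_3)$, to a child's copy at $(x_1',x_2',x_3')$. Put $z_\alpha=x_3+t_k(\alpha)$ and $z_\beta=x_3+t_k(\beta)$, and use the path

$$(x_1',x_2',x_3')\to(x_1',x_2',z_\alpha)\to(x_1,x_2',z_\alpha)\to(x_1,x_2',z_\beta)\to(x_1,x_2,z_\beta)\to(x_1,x_2,x_3).$$

It stays in the cube of level $k$. Given the child, the two fixed coordinates of each segment determine $\lfloor\alpha/16\rfloor$ and $\lfloor\beta/16\rfloor$. Hence a point lies on a bounded number of wires of each level. Moreover, these fixed coordinates have 2-adic valuation $k-1$ or $k-2$, so a point meets wires of a bounded number of levels. We have therefore built a clause system.

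Next, compare it with the tree that has one variable per node and penalty $256^k$ on each edge between levels $k$ and $k-1$. For given $\sigma$, the two systems have the same least penalty. In one direction, give all copies of a node the same value. In the other, choose a copy of the root uniformly at random and follow its wires downwards. This selects one copy of each node and a uniformly random wire for each tree edge. The expected tree penalty of the selected values is at most the total penalty of the wires.

For a node $V$, let $h_V$ be the best value of its subtree with $V=1$ minus the best value with $V=0$. At a leaf, $h_e=w_e-w'_e$. At level $k\ge1$,

$$h_V=\sum_{V'\text{ a child of }V}\max\{-256^k,\ \min\{h_{V'},256^k\}\}.$$

By induction, the $2^{15}$ summands are independent and symmetric, and $\mathbf Eh_V^2\le2^{15k}$.

Construct an optimal assignment with root value $o$ from the top down, and let $\sigma^o$ be its values on the leaves. It falls short of the unrestricted optimum by at most $|h_{\rm root}|$, and $\mathbf E|h_{\rm root}|\le N^{3/2}$. A node $V$ of level $k$ can take its parent's value unless $|h_V|>256^{k+1}$. By Chebyshev's inequality, this exception has probability at most $2^{-k-16}$. Summing along the path to a leaf gives $\mathbf P(\sigma^o_e\ne o)\le2^{-15}$. □

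**Theorem 2.** *There is an absolute constant $K$ with the following property. For $K$-regular instances with one scenario and $N$ written in unary, it is $\Sigma_2^p$-hard to distinguish $\Phi^*\ge2N^d/3$ from $\Phi^*\le N^d/3$ in each of these classes:*

(a) *$1$-simple instances with $d=2$ and $\delta=0$;*

(b) *$1$-simple instances with $d=3$ and any fixed $\delta\in(0,1/2]$;*

(c) *instances with $d=2$ and any fixed $\delta\in(0,1/2]$ that meet the definition of $1$-simple except for the monotonicity of $p_{ij}$.*

*Proof.* (a) Take the system of Lemma 5 with $N=M$. At each point $e$, add a Leader's site $i_e$ and two market consumers. The first has preference $o_e^1\succ i_e$ and $p_{ij}=q_j=1$. The second accepts only $o_e^0$ and has $p_{ij}=0$ and $q_j=1$.

The Follower receives 1 from this pair under every assignment, so it minimizes the penalty. With $i_e$ open, the Leader receives 1 at $e$ exactly when $o_e=0$. Thus $\Phi^*=N^2$ if $\Psi$ is positive, and $\Phi^*=0$ otherwise.

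(b) Let $M$ be the least power of 32 admissible in Lemma 5, and put $N=32M^2$. Take the system of Lemma 6. Realize its incomes by the pairs of consumers from (a), attached to $\sigma_e$ in place of $o_e$. Partition the cube into cubes of side $M$, and place a separate system of Lemma 5 in each. At every point add the equality $\sigma_e=o_e$ with penalty $\lambda=1/(2M^3)$.

These equalities have total penalty at most $1/2$ in each small cube. So in an optimal response, each system of Lemma 5 is within $1/2$ of its minimum penalty and has the outputs stated there. If $\Psi$ is positive, the Leader can make all outputs equal to $o=0$. Otherwise all outputs equal $o=1$, whatever the Leader does.

In both cases the Follower's $\sigma$ maximizes $W(\sigma)-\lambda|\{e\mid\sigma_e\ne o\}|$. Comparison with $\sigma^o$ gives

$$\mathbf E\,|\{e\mid\sigma_e\ne o\}|\le2^{-15}N^3+2M^3N^{3/2}<N^3/10.$$

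The Leader's income is the sum of $w_e$ over the points where $\sigma_e=0$ and $i_e$ is open. Since $\mathbf Ew_e=1$ and $w_e\le3/2$, we get $\Phi^*\ge0.85N^3$ if $\Psi$ is positive, and $\Phi^*\le0.15N^3$ otherwise.

(c) Take the system of Lemma 5 with $N=M$. At each point $e$, add two Leader's sites $i_e,i'_e$ and one consumer with preference $i'_e\succ o_e^1\succ i_e$ and $q_j=1$. He brings the Leader a unit income of 1 at $i_e$ and 0 elsewhere.

If $\Psi$ is positive, the Leader selects a suitable $\xi$ and opens all $i_e$ and $i'_e$. The Follower cannot capture the market consumers, so it minimizes the penalty and all outputs are 0. The Leader's expected income is $N^2$.

Otherwise, for any decision of the Leader, some assignment of minimum penalty has all outputs equal to 1. It also captures every market consumer that can be captured. Hence every optimal response has minimum penalty and opens all $o_e^1$, and the Leader earns nothing. □

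**Corollary 2.** *Unless $\Sigma_2^p=\mathrm{NP}$, for none of the classes in Theorem 2 can a polynomial-time algorithm construct a mixed-integer linear maximization problem whose optimum always differs from $\Phi^*$ by less than $N^d/6$.*

Indeed, deciding whether such an optimum is at least $N^d/2$ is in NP, and the answer would separate the two cases of Theorem 2.

## CONCLUSION

For regular planar instances that are simple or sufficiently diverse, independent fluctuations of any fixed positive amplitude make the Leader's income computable, to any accuracy per unit area, from local responses of the Follower. This yields a compact estimating problem and an approximation scheme against an exactly optimizing Follower. For simple instances, both the fluctuations and the restriction to the plane are essential. With a free choice of suppliers, fluctuating volumes alone are insufficient, so the diversity assumption cannot just be omitted.

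The error is additive, and the constants are far too large for computation: the side $L$ is doubly exponential in the constants appearing in the proof of Lemma 3. Two questions are not settled here. One is how small the squares can be made. The other is whether random opening costs of the Follower can replace diversity in the full model.
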